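# When Is the Global Optimum Correct? Exact Phase Transitions for Ideal and Pseudo-Bayesian Robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust PCA is often motivated by the ideal problem of minimizing $n\cdot\mathrm{rank}[Z]+\|E\|_0$, and Bayesian objectives are justified by their agreement with it. We ask when these global optima equal the decomposition that generated the data. Consider a generic $n\times n$ matrix of rank $\alpha n$ with generic outliers on a random fraction $\rho$ of its entries. The ideal problem has the sharp threshold $\rho=3/4-\alpha$. With bounded hyperparameters and vanishing noise variance, the Kronecker-sum marginal likelihood of Oh, Matsushita, Kweon and Wipf has threshold $2/3-\alpha+\alpha^2/4$, and their pseudo-Bayesian objective has threshold $7/16-\alpha/2$. Each curve is tangent to the limit $(1-\alpha)^2$ for matrix completion with known outlier locations. All three follow from an asymptotically exact formula for the rigidity of the data at every target rank.

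## 1 INTRODUCTION

Robust PCA (RPCA) seeks to split an observed matrix $Y\in\mathbb R^{n\times n}$ into a low-rank part $Z_0$ and a matrix of outliers $E_0$. When neither the rank nor the outlier locations are known, a natural target is

$$\min_{Z,E}\ n\cdot\mathrm{rank}[Z]+\|E\|_0\quad\text{s.t. } Y=Z+E. \tag{1}$$

Oh et al. [1] take (1) as the standard of correctness. They introduce a symmetric Gaussian model, modify its likelihood to obtain a pseudo-Bayesian objective, and argue that this objective has the same global optimum as (1). Empirically, their algorithm can beat convex matrix completion (MC), which is told where the outliers are.

This leaves a prior question open: *for which ranks and outlier ratios is the global optimum the true decomposition?* Identifiability at the true rank does not settle it. The objectives compare decompositions of all ranks, and a competitor of higher rank has order $n^2$ extra parameters with which to exploit the outlier pattern. Our contributions are as follows:

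- We determine, up to $o(n^2)$, the sparsest residual attainable at every rank. Near the true rank the bound is strong enough to give exact uniqueness.
- We deduce sharp phase transitions for (1) and for three Bayesian objectives.
- We show that symmetrizing the prior changes the price of rank. In particular, the equivalence with (1) asserted in [1, Proposition 2] fails on an open region of typical instances.

Section 2 reviews related work, Sections 3 and 4 state the results, and the Appendix contains the proofs.

## 2 RECENT WORK

Convex RPCA recovers incoherent matrices of rank $O(n/\log^2n)$ under a constant fraction of random outliers [3], [4]. For non-convex formulations, recent results describe the geometry of a factorized $\ell_1$ loss near the truth [6] and the local convergence of rank-constrained $\ell_0$ minimization [7]. At proportional rank, non-rigorous calculations from statistical physics predict that Bayes-optimal RPCA with a known model is as easy as MC [8]. Wipf [2] states that an asymmetric empirical Bayesian objective shares the minimizers of (1). None of these works locates the recovery region of (1).

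The relevant quantity is Valiant's rigidity,

$$\mathrm{Rig}(k)=\min\{\|Y-Z\|_0:\ \mathrm{rank}[Z]\le k\}.$$

It is at most $(n-k)^2$, with equality for fully generic $Y$ [9]. Chandrasekaran et al. [5] evaluate it at the true rank when that rank is a small multiple of $n$ and there are $O(n/\log n)$ outliers. We need all ranks and $\Theta(n^2)$ outliers. This leads to coordinate sections of determinantal varieties, which can have components of excess dimension; see [11] for their algebra.

Several ideas in the proofs are borrowed. The use of zero-pattern counts and sparse bases follows work on minrank [12], [13]. Lemma 1 is a uniform counterpart of a theorem of Chatterjee and Ledoux [15]. It combines Maurey's sampling method, applied to multilinear forms as in [17], with the low-complexity gradient principle of [16]. Lemma 2 was suggested by the geometry of positroid varieties [14], where cyclic intervals take the place of random sets. Its second step is a classical Levi form argument.

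## 3 THE RANK–SPARSITY TRADE-OFF

**Basic Model:** Fix $\alpha\in[0,1)$ and $\rho\in(0,1)$, and put $q=1-\rho$. The support $S\subset[n]^2$ contains each entry independently with probability $\rho$. Let

$$Y=Z_0+E_0,\qquad Z_0=AB^\top,\qquad A,B\in\mathbb R^{n\times r},\qquad r/n\to\alpha,$$

with $E_0$ supported on $S$. Given $S$, the entries of $A$, $B$ and $E_0|_S$ may have any joint density. They are then almost surely algebraically independent over $\mathbb Q$. This covers the data distributions used for the phase transition plots in [1].

We write *whp* for "with probability tending to one as $n\to\infty$". A bound with error $o(n^2)$ holds whp with error $\epsilon n^2$ for each fixed $\epsilon>0$, simultaneously for all objects quantified.

**Proposition 1.** *The following hold whp, whether competitors $Z$ are real or complex.*

*(a) For $k<r$, $\mathrm{Rig}(k)=(n-k)^2$.*

*(b) For $r\le k\le n$,*
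$$\mathrm{Rig}(k)=\min\{(n-k)^2,\ \rho n(n-k+r)\}+o(n^2). \tag{2}$$

*(c) Suppose $\rho<(1-\alpha)^2$ and fix $\epsilon>0$. For some $\delta=\delta(\alpha,\rho,\epsilon)>0$, every $Z\ne Z_0$ of rank $k\in[r,r+\delta n]$ satisfies*
$$\|Y-Z\|_0>|S|-(\rho+\epsilon)n(k-r).$$

The two terms in (2) come from simple strategies. One ignores the structure of $Y$ and cancels a Schur complement. The other keeps $Z_0$ and absorbs $k-r$ rows of $E_0$. The proposition says that no other strategy improves on these at leading order, however it is adapted to $S$.

The main step concerns subspaces $U$ of dimension about $qn$. A generic such $U$ has almost no intersection with the coordinate subspace given by the outliers of any one column. Lemma 2 shows that each dimension of intersection, summed over all columns, costs one degree of freedom in $U$, up to a total error of $o(n^2)$.

## 4 ANALYSIS OF THE OBJECTIVES

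**Objectives:** Following [1], let $\Psi_c,\Psi_r\succeq0$, let $\Gamma$ be a non-negative matrix, and put $\vec y=\mathrm{vec}[Y]$ and

$$\Sigma_z=\Psi_r\otimes I+I\otimes\Psi_c,\qquad \Sigma_y=\Sigma_z+\mathrm{diag}[\mathrm{vec}\,\Gamma]+\lambda I .$$

The symmetric Bayesian (SB) and pseudo-Bayesian (PB) objectives, equations (13) and (14) of [1], are

$$\mathcal L_{SB}=\vec y^\top\Sigma_y^{-1}\vec y+\log|\Sigma_y|,$$

$$\mathcal L_{PB}=\vec y^\top\Sigma_y^{-1}\vec y+\sum_j\log\left|\Psi_c+\tfrac12\Gamma_{\cdot j}+\tfrac\lambda2I\right|+\sum_i\log\left|\Psi_r+\tfrac12\Gamma_{i\cdot}+\tfrac\lambda2I\right|.$$

Here $\Gamma_{\cdot j}$ and $\Gamma_{i\cdot}$ are the diagonal matrices formed from a column and a row of $\Gamma$. The empirical Bayesian (EB) objective of [2] is $\mathcal L_{SB}$ with $\Psi_r=0$. In each case the estimate is $\mathrm{vec}[\hat Z]=\Sigma_z\Sigma_y^{-1}\vec y$.

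We minimize subject to $\Psi_c,\Psi_r\preceq MI$ and $\gamma_{ij}\le M$, where $M\in(0,\infty]$ is arbitrary but independent of $\lambda$. An objective *recovers* $Z_0$ if, with $Y$ fixed, $\hat Z\to Z_0$ as $\lambda\to0$ for every choice of global minimizers.

To each objective we attach a rank penalty $p$ and the problem

$$\min_Z\ p(\mathrm{rank}[Z])+\|Y-Z\|_0. \tag{3}$$

| Objective | Penalty $p(k)$ | Threshold $\rho^*(\alpha)$ | $\kappa^*$ |
|---|---|---|---|
| (1) and EB | $nk$ | $3/4-\alpha$ | $1/2$ |
| SB | $nk-\lfloor k^2/4\rfloor$ | $2/3-\alpha+\alpha^2/4$ | $2/3$ |
| PB | $nk/2$ | $7/16-\alpha/2$ | $3/4$ |

**Proposition 2.** *For each row of the table, the following hold whp.*

- *If $\rho<\rho^*(\alpha)$, then $Z_0$ is the unique minimizer of (3), and the Bayesian objective recovers $Z_0$ for every $M<\infty$.*
- *If $\rho>\rho^*(\alpha)$, then $Z_0$ does not minimize (3), and every minimizer has rank $\kappa^*n+o(n)$. The Bayesian objective fails to recover $Z_0$ for every $M\le\infty$.*

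**Matrix Completion:** When $\rho>(1-\alpha)^2$ there are fewer clean entries than parameters, so no method succeeds even if it knows $S$. Each threshold touches this parabola at $\alpha=\kappa^*$. At that rank ratio the objective, given neither rank nor support, tolerates as large an outlier ratio as any MC method.

**Symmetry:** The covariance $\Sigma_z$ is a sum, so each rank-one component of $Z$ needs only one of $\Psi_c$ and $\Psi_r$. SB saves $\lfloor k^2/4\rfloor$ by dividing the components evenly. PB pays for each outlier twice but for each component once. As $\alpha\to0$, the tolerable outlier ratio therefore falls from $3/4$ to $2/3$ and $7/16$. In exchange, both symmetric objectives reach higher ranks than (1).

**Relation to the Ideal Problem:** Take $\alpha=0.1$ and $\rho=0.5$. Whp (1) has the unique solution $Z_0$, and rank plus maximal column sparsity is about $0.6n$. The hypotheses of the first part of [1, Proposition 2] hold, yet PB fails, even with $M=\infty$. The proof sketch there charges the rank to both covariances.

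**Scope:** These results concern global minimizers. The updates in [1] pass through an upper bound that does charge $Z$ to both covariances, so our thresholds need not describe the iterates. Recovery with $M=\infty$ remains open. The obstacle is that low-rank plus sparse matrices do not form a closed set [10], and we use $M<\infty$ to exclude diverging decompositions.

## 5 CONCLUSION

Formula (2) reduces the choice among all low-rank plus sparse decompositions to a one-dimensional comparison. For each objective studied here, the truth wins when it costs less than the best decomposition of a matrix with no structure at all, and loses when it costs more. The objectives differ through the price they put on rank.

## APPENDIX

Write $S_j=\{i:(i,j)\in S\}$. For $T\subset[n]$, let $\mathbb C^T$ be the coordinate subspace and $\Pi_T$ its orthogonal projection. The notation $T\sim\tau$ means that $T$ contains each index independently with probability $\tau$. Given a subspace $U\subset\mathbb C^n$, let $C_T$ be the compression of $I-\Pi_T$ to $U$. Its kernel is $U\cap\mathbb C^T$.

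### Uniform Concentration

**Lemma 1.** *Let $\chi$ be continuous on $[0,1]$. Whp, every subspace $U\subset\mathbb C^n$ satisfies*
$$\sum_j\mathrm{tr}\,\chi(C_{S_j})=n\,\mathbb E_{T\sim\rho}\,\mathrm{tr}\,\chi(C_T)+o(n^2).$$

*Proof.* By polynomial approximation, take $\chi(t)=t^m$ with $m\ge1$. For $\omega\in\{0,1\}^{n\times n}$ and an orthogonal projection $P$, put
$$F_P(\omega)=\sum_j\mathrm{tr}[(PD_j)^m],\qquad D_j=\mathrm{diag}[\omega_{\cdot j}].$$
It suffices to show $\mathbb E\sup_P|F_P(\omega)-F_P(\omega')|=o(n^2)$ for independent arrays $\omega,\omega'$ of iid Bernoulli$(q)$ entries.

Let $\partial_xF_P$ be the change in $F_P$ when entry $x$ goes from $0$ to $1$. It is bounded by $m$. Expanding the trace shows that $\partial_{ij}F_P$ is a fixed polynomial in $\omega_{ij}$ and the numbers
$$h^l_{ij}=[P(D_jP)^l]_{ii}\in[0,1],\qquad 0\le l<m.$$

*Step 1: the gradients have a small net.* Fix $\omega$ and put $L=\log n$. Form $\tilde P$ by rounding the real and imaginary parts of each entry of $P$, independently and without bias, to adjacent multiples of $L/\sqrt n$. The entries of $\Xi=\tilde P-P$ have variance at most $\min(L^2/n,\,2L|P_{ab}|/\sqrt n)$. For unit vectors $u,v$ this gives
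$$\mathbb E|u^*\Xi v|^2\le L^2/n,\qquad \mathbb E\|\tilde Pv\|^2\le1+2L.$$
Define $\tilde h^l$ by replacing the $l+1$ factors $P$ with independent copies of $\tilde P$. Replacing them one at a time gives
$$\mathbb E|\tilde h^l_{ij}-h^l_{ij}|\le mL(1+2L)^{m/2}n^{-1/2}=o(1).$$
Since $\sum|P_{ab}|\le n^{3/2}$, the integer arrays that encode the copies have expected $\ell_1$ norm $O(n^2/L)$.

By Markov's inequality, each $P$ therefore has an outcome with $\ell_1$ norm $O(n^2/L)$ and $\sum_l\|\tilde h^l-h^l\|_1=o(n^2)$. There are $e^{o(n^2)}$ integer arrays of that norm. Choosing one $P$ per outcome shows that the set $\{(\partial_xF_P(\omega))_x\}_P$ has an $\ell_1$ net of radius $o(n^2)$ and size $e^{o(n^2)}$, uniformly in $\omega$.

*Step 2: interpolation.* Let $J$ contain each entry independently with probability $1-t$. Let $\omega^t$ equal $\omega'$ on $J$ and $\omega$ elsewhere. Then
$$F_P(\omega)-F_P(\omega')=\int_0^1\sum_x\big[(\omega_x-q)-(\omega'_x-q)\big]\,\mathbb E_J\,\partial_xF_P(\omega^t)\,dt .$$
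As $\partial_xF_P(\omega^t)$ does not depend on whether $x\in J$, the first part of the integrand equals
$$(1-t)^{-1}\,\mathbb E_J\sum_{x\in J}(\omega_x-q)\,\partial_xF_P(\omega^t).$$
Given $J$ and $\omega^t$, the variables $\omega_x-q$ with $x\in J$ are independent and centered. Step 1 and Hoeffding's inequality show that the expected supremum over $P$ of the absolute value is $o(n^2)$ for each $t<1$. The second part is symmetric. Both are bounded by $mn^2$, so dominated convergence completes the proof. $\square$

### Intersections with the Outlier Subspaces

**Lemma 2.** *Let $g=\lfloor qn\rfloor$. Whp, every irreducible closed subvariety $\mathcal V$ of the complex Grassmannian $\mathrm{Gr}(g,n)$ satisfies*
$$\mathrm{codim}\,\mathcal V\ \ge\ \sum_j\min_{U\in\mathcal V}\dim(U\cap\mathbb C^{S_j})-o(n^2).$$

*Proof.* Write the sum as $en^2$. Fix a small $\eta$ with $1/\eta$ an integer, and put
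$$\Delta=\eta^2,\qquad \mathcal G=\{\rho+s\Delta:0\le s\le1/\eta+1\}.$$
Let $\mathbb E_{\mathcal G}$ average over $T\sim\tau$ with $\tau$ uniform on $\mathcal G$.

Let $C'_T$ be the compression of $\Pi_T$ to $U^\perp$, and let $N_t$ count eigenvalues in $[0,t]$. By the CS decomposition, $C_T$ and $C_T'$ have the same eigenvalues in $(0,1)$, and
$$N_t(C_T)-N_t(C'_T)=g+|T|-n\qquad(0\le t<1). \tag{4}$$
For $0<\lambda<1$ define
$$R_T=\lambda[\lambda+(1-\lambda)C_T]^{-1},\qquad R'_T=\lambda[\lambda+(1-\lambda)C'_T]^{-1}.$$
Both lie between $0$ and $I$. The first increases with $T$ and the second decreases.

*Step 1: a point with a spectral gap.* Put
$$f_\lambda(t)=\frac{\log(\lambda+(1-\lambda)t)}{\log\lambda},\qquad m(\lambda)=\min_{U\in\mathcal V}\frac1n\mathbb E_{\mathcal G}\,\mathrm{tr}f_\lambda(C_T)\in[0,1].$$
Comparison with $\log\max(t,\lambda)/\log\lambda$ gives
$$f_\lambda-f_{\lambda^2}\ge\tfrac1{16}\mathbf 1_{(\lambda,\mu]}-\frac{\log2}{\log(1/\lambda)},\qquad \mu=\lambda^{1/8}.$$
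Among the values $\lambda=\lambda_0^{2^i}$ with $0\le i<i_0$, one satisfies $m(\lambda)-m(\lambda^2)\le1/i_0$. Fix it, and fix $U$ attaining $m(\lambda)$. If $i_0$ is large and $\lambda_0$ is small, in terms of $\eta$ alone, then
$$\mathbb E_{T\sim\tau}[N_\mu(C_T)-N_\lambda(C_T)]\le\eta^3n\qquad(\tau\in\mathcal G). \tag{5}$$
By (4) the same holds for $C'_T$.

Let $\ell(\tau)=\frac1n\mathbb E_{T\sim\tau}N_\lambda(C_T)$. By interlacing, $\ell$ is non-decreasing and 1-Lipschitz. For each of the $i_0$ possible values of $\lambda$, apply Lemma 1 to a continuous $\chi$ with $\mathbf 1_{\{0\}}\le\chi\le\mathbf 1_{[0,\lambda]}$. This gives $\ell(\rho)\ge e-\eta$ whp, uniformly in $\mathcal V$.

The slopes of $\ell$ between consecutive grid points lie in $[0,1]$. Hence some interior $\tau\in\mathcal G$ has left and right slopes satisfying $s_+-s_-\le\eta$. Fix this $\tau$.

*Step 2: the second-order condition.* On $\mathrm{Hom}(U,U^\perp)$ define
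$$H(X)=\lambda^{-1}\,\mathbb E_{\mathcal G}[R'_TXR_T].$$
We claim that $H$ has at most $\mathrm{codim}\,\mathcal V$ eigenvalues greater than $1$.

The point $U$ maximizes $\Phi=\mathbb E_{\mathcal G}\log\det[\lambda+(1-\lambda)C_T]$ over $\mathcal V$. Parametrize nearby subspaces as graphs of $X$. Write $D=I-(1-\lambda)\Pi_T$ in blocks on $U\oplus U^\perp$, with first block row $(a,b)$. Then $a^{-1}=R_T/\lambda$. Since $\lambda D^{-1}=\lambda+(1-\lambda)\Pi_T$, the Schur complement of $a$ is $R'_T$. The determinant at the graph of $X$ is therefore
$$\det\big[(I+a^{-1}bX)^*a(I+a^{-1}bX)+X^*R'_TX\big]\big/\det[I+X^*X].$$
Consequently
$$\Phi(X)=\Phi(0)+\mathrm{Re}\,\phi(X)+\langle X,(H-I)X\rangle+O(\|X\|^3),$$
where $\phi$ is holomorphic near $0$ and $\phi(0)=0$.

If the claim failed, the span of the eigenvectors with eigenvalue above $1$ would meet $\mathcal V$ in positive dimension at $0$. The intersection would contain a non-constant holomorphic disc $X(z)$ with $X(0)=0$. Averaging over a small circle removes $\mathrm{Re}\,\phi$ and leaves a value above $\Phi(0)$, a contradiction.

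*Step 3: many large eigenvalues.* Let $\bar R=\mathbb E_{T\sim\tau}R_T$ and $\bar R'=\mathbb E_{T\sim\tau}R'_T$. Let $xn$ and $yn$ be their numbers of eigenvalues that are at least $\lambda^{1/3}$. We show
$$x\ge e+qs_--O(\eta),\qquad y\ge e+\rho(1-s_+)-O(\eta). \tag{6}$$

Put $K=\lceil(1-\tau)/\Delta\rceil$. Assign each index independently to at most one of the sets $T_0,I_1,\dots,I_K$, with probabilities $\tau-\Delta,\Delta,\dots,\Delta$. Then $T_k=T_0\cup I_k\sim\tau$ for $k\ge1$.

Let $U_0$ be the spectral subspace of $C_{T_0}$ for $[0,\lambda]$. For $k\ge1$, let $U_k$ be the intersection of the spectral subspace of $C_{T_k}$ for $[0,\lambda]$ with that of $C_{T_0}$ for $(\mu,1]$. Then $\dim U_k\ge N_\lambda(C_{T_k})-N_\mu(C_{T_0})$, so (5) gives
$$\frac1n\mathbb E\sum_{k=0}^K\dim U_k\ge\ell(\tau)+(1-\tau)s_--O(\eta). \tag{7}$$

For $k\ge1$, a unit vector in $U_k$ has squared mass at least $\mu-\lambda$ on $I_k$ and at most $\lambda$ outside $T_k$. Restricting to coordinates outside $T_0$, we get for $v_k\in U_k$
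$$\Big\|\sum_{k\ge1}v_k\Big\|\ge\big(\sqrt{\mu-\lambda}-\sqrt{K\lambda}\big)\Big(\sum_{k\ge1}\|v_k\|^2\Big)^{1/2}.$$
The constant is at least $\sqrt\mu/2$ for small $\lambda_0$. Also $U_0\perp U_k$ for $k\ge1$. Thus, if $P_k$ projects onto $U_k$, the sum $\sum_{k\ge0}P_k$ has $\sum_{k\ge0}\dim U_k$ eigenvalues that are at least $\mu/4$.

Monotonicity gives $R_{T_k}\succeq(P_0+P_k)/4$. So $K^{-1}\sum_{k\ge1}R_{T_k}$, whose mean is $\bar R$, has at least that many eigenvalues of size at least $\mu/(16K)$. The function $\zeta(t)=\min(1,16Kt/\mu)$ is concave, hence so is $\mathrm{tr}\,\zeta$. By Jensen's inequality, $\frac1n\mathrm{tr}\,\zeta(\bar R)$ is at least the right side of (7). For small $\lambda_0$ we have $\zeta(\lambda^{1/3})\le\eta$, which proves the bound on $x$.

For $y$, repeat the argument with $U^\perp$ and the complement of $T$. By (4), $\ell(\tau)$ is replaced by $\ell(\tau)+1-\tau-g/n$, the slope $s_-$ by $1-s_+$, and the factor $1-\tau$ by $\tau$. This proves (6).

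*Step 4: decoupling.* Let $Q_T=R_T-\bar R$ and $Q'_T=R'_T-\bar R'$. The squared Hilbert–Schmidt distance between the operators $X\mapsto\mathbb E_{T\sim\tau}R'_TXR_T$ and $X\mapsto\bar R'X\bar R$ is
$$\mathbb E\big[\mathrm{tr}(Q_TQ_{\tilde T})\,\mathrm{tr}(Q'_TQ'_{\tilde T})\big],$$
where $\tilde T$ is an independent copy of $T$. Given $\tilde T$, each trace has mean zero. Toggling one index of $T$ changes each trace by at most $1$, since the resolvent changes by an operator of rank and norm at most one. By the Efron–Stein and Cauchy–Schwarz inequalities, the squared distance is at most $n$.

The first operator thus has at least $xyn^2-O_\lambda(n)$ eigenvalues above $\lambda^{2/3}/2$. The operator $H$ dominates it after multiplication by $(\lambda|\mathcal G|)^{-1}$. For small $\lambda_0$, Step 2 yields $\mathrm{codim}\,\mathcal V\ge xyn^2-o(n^2)$.

Finally, $x\le q$ and $y\le\rho+1/n$, so $(q-x)(\rho-y)\ge-1/n$. With (6),
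$$xy\ge\rho x+qy-q\rho-1/n\ge e-q\rho(s_+-s_-)-O(\eta)\ge e-O(\eta).$$
Since $\eta$ was arbitrary, the lemma follows. $\square$

### Two Dimension Counts

For complex arrays, let $\mathrm{td}(x)$ be the transcendence degree over $\mathbb Q$ of the field generated by the entries, and put $\mathrm{td}(x|y)=\mathrm{td}(x,y)-\mathrm{td}(y)$. For subspaces we use ratios of Plücker coordinates. Recall that $\mathrm{td}(x|y)$ is at most the dimension of any constructible set over $\mathbb Q(y)$ that contains $x$.

For $W\in\mathbb C^{n\times n}$ define
$$b(W)=|\mathrm{supp}\,W\setminus S|,\qquad \mathrm{gain}(W)=\mathrm{td}(W)-b(W).$$

**Lemma 3.** *(a) Whp, every $W$ satisfies, with $h=\mathrm{rank}[W]$,*
$$\mathrm{gain}(W)\le\rho n^2-(n-h)\min(\rho n,n-h)+o(n^2).$$
*(b) For each $\epsilon>0$ there is $\delta>0$ such that, whp, every $W$ of rank $h\le\delta n$ satisfies $\mathrm{gain}(W)\le(\rho+\epsilon)nh$.*

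*Proof.* (a) For $U\in\mathrm{Gr}(g,n)$, apply Lemma 2 to the Zariski closure of $U$ over $\overline{\mathbb Q}$. This variety is irreducible of dimension $\mathrm{td}(U)$, and intersection dimensions can only increase on it. Hence
$$\mathrm{td}(U)+\sum_j\dim(U\cap\mathbb C^{\mathrm{supp}\,w_j})\le g(n-g)+b(W)+o(n^2), \tag{8}$$
where $w_j$ are the columns of $W$.

If $h\le g$, choose $U\supset\mathrm{col}\,W$ generic over $\mathbb Q(W)$. Then $\mathrm{td}(W,U)=\mathrm{td}(W)+(g-h)(n-g)$, and this is at most the left side of (8). So $\mathrm{gain}(W)\le\rho nh+o(n^2)$.

If $h>g$, choose $U\subset\mathrm{col}\,W$ generic, so that $\mathrm{td}(W,U)=\mathrm{td}(W)+g(h-g)$. Given $U$, the column space takes at most $(h-g)(n-h)$ parameters. Replacing $U$ by it raises each intersection dimension in (8) by at most $h-g$. Summing gives $\mathrm{gain}(W)\le h(2n-h)-qn^2+o(n^2)$. These are the two cases of the claim.

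(b) Put $\eta=\epsilon/7$. Whp each row and column of $S$ has at most $(\rho+\eta)n$ entries.

By [13], $m$ polynomials of degree at most $d$ in $v$ variables have at most $\binom{md+v}{v}$ zero patterns. Matrices of rank at most $\delta n$ therefore have $\exp[O(\delta\log(1/\delta))n^2]$ possible supports. By Hoeffding's inequality, whp they all satisfy $b(W)\ge q\|W\|_0-\theta n^2$, where $\theta\to0$ as $\delta\to0$.

We may assume $b(W)\le2nh$, since otherwise the gain is negative. For small $\delta$ this forces $\|W\|_0\le\eta^2n^2$.

Call a row or column *heavy* if it has more than $\eta n$ nonzeros. At most $\eta n$ rows and $\eta n$ columns are heavy. Split $W$ into blocks $W_{ab}$, with index $2$ for heavy. Let $W_{11}$, $[W_{11},W_{12}]$ and $[W_{11};W_{21}]$ have ranks $h_0$, $h_0+h_1$ and $h_0+h_2$. The Frobenius rank inequality gives $h_0+h_1+h_2\le h$. Now count parameters:

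- $W_{11}$ is a rational function of $h_0$ of its rows and $h_0$ of its columns, so it takes at most $2\eta nh$.
- $W_{22}$ takes at most $2\eta nh$, by its size and rank.
- Given $W_{11}$, the block $W_{12}$ is determined by $h_1$ of its columns and at most $\eta nh$ coefficients. The same holds for $W_{21}$ with $h_2$ rows.

The columns and rows selected in the last item contain at most $(\rho+\eta)nh+b(W)$ nonzeros in all. Hence $\mathrm{td}(W)\le(\rho+7\eta)nh+b(W)$. $\square$

**Lemma 4.** *If $Z_0$, $W$ and $Z_0+W$ have ranks $r$, $h$ and $k$, and $\sigma=(r+h+k)/2$, then*
$$\mathrm{td}(Z_0|W)\le r(2n-r)-(n-k)^2+(n-\sigma)_+^2 .$$

*Proof.* Put $l=n-k$ and $y=r+h-k$. Write $Z_0=F_1CF_2^\top$ and $W=G_1G_2^\top$, with $C$ invertible and all other factors of full column rank. Let the columns of $N_i$ be a basis of $\ker[F_i,G_i]$. Their number $h_i$ is the dimension of $\mathrm{col}\,F_i\cap\mathrm{col}\,G_i$.

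The image of $[F_2,G_2]^\top$ is $\ker N_2^\top$. Computing the kernel of $[F_1,G_1]\,\mathrm{diag}(C,I)$ on this image gives
$$k=r+h-h_1-h_2+\mathrm{rank}\big[N_2^\top\mathrm{diag}(C^{-1},I)N_1\big].$$
Set $c_i=y-h_i$ and $c=c_1+c_2$. The last matrix is $h_2\times h_1$ of rank $h_1+h_2-y$, so $c_i\ge0$ and $c\le y$. Also $c_i\le l$, because $r+h-h_i\le n$.

With $W$ fixed, prescribing $h_i$ is a Schubert condition on $\mathrm{col}\,F_i$ of codimension $h_i(n-r-h+h_i)=(y-c_i)(l-c_i)$. The top blocks of the $N_i$ have full column rank, so the last matrix is a surjective affine function of $C^{-1}$. Prescribing its rank costs a further $c_1c_2$. Thus $Z_0$ lies in a set whose codimension among rank-$r$ matrices is at least
$$\sum_i(y-c_i)(l-c_i)+c_1c_2.$$

This expression does not increase when $y$ is replaced by $y'=\min(y,2l)\ge c$. It then equals
$$y'l+(y'-c)(l-c)-c_1c_2\ \ge\ y'l-\frac{y'^2}4+(y'-c)\Big(l-c+\frac{y'+c}4\Big).$$
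The last product is non-negative since $c\le y'\le2l$. Finally, $y'l-y'^2/4=l^2-(n-\sigma)_+^2$. $\square$

### Proof of Proposition 1

The upper bounds come from the two strategies in Section 3.

(a) Let $Z$ have rank at most $k<r$ and agree with $Y$ on a set $J$. Let $\mathcal X_i\subset\mathbb C^J$ be the Zariski closure of the restrictions of matrices of rank at most $i$. A rational polynomial that vanishes on $\mathcal X_k$ vanishes at $Y|_J$. By algebraic independence it vanishes for all values of $A$, $B$ and $E_0|_S$, and in particular on $\mathcal X_r$.

Hence $\mathcal X_{k+1}=\mathcal X_k$, so $\mathcal X_k$ is closed under adding restrictions of rank-one matrices. It is therefore all of $\mathbb C^J$, which gives $|J|\le k(2n-k)$.

(b) Let $Z$ have rank $k\ge r$. Put $W=Z-Z_0$, $h=\mathrm{rank}[W]$ and $d=k-r$, so that $d\le h\le k+r$. If $W$ agrees with $E_0$ at exactly $a$ entries of $S$, then
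$$\|Y-Z\|_0=|S|-a+b(W),\qquad \mathrm{td}(Z_0,W)\ge r(2n-r)+a.$$
Lemma 4 now gives
$$\|Y-Z\|_0\ge|S|-\mathrm{gain}(W)+(n-k)^2-(n-\sigma)_+^2. \tag{9}$$
By Lemma 3(a), the right side is at least $G(h)-o(n^2)$, where
$$G(h)=(n-k)^2+(n-h)\min(\rho n,n-h)-\Big(n-\frac{r+k+h}2\Big)_+^2 .$$

For $qn\le h\le\min(n,k+r)$ we have $G(h)\ge(n-k)^2$, since $\sigma\ge h$. Otherwise $h$ lies in $[d,h^*]$ with $h^*=\min(qn,k+r)$, where $G$ is concave. At the left endpoint, $G(d)=\rho n(n-d)$. The right endpoint is covered by the previous case unless $h^*=k+r<qn$, and then
$$G(h^*)-G(d)=2r(qn-k-r/2)\ge0. \tag{10}$$
This proves the lower bound for rank exactly $k$. The minimum in (2) decreases with $k$, so together with (a) it covers smaller ranks.

(c) We may assume $\epsilon<1-\alpha-\rho$ and $\|Y-Z\|_0\le|S|$. For small $\delta$ we have $(n-k)^2\ge(\rho+c)n^2$, with $c=c(\alpha,\rho)>0$. Hence $h\le h^*$.

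After decreasing $c$ if necessary, $G(h^*)-G(d)\ge cn(h^*-d)$. This is immediate if $h^*=qn$. Otherwise it follows from (10), because $h^*-d=2r$ and $k+r/2\le(3q+\delta)n/4$. Concavity gives
$$cn(h-d)\le G(h)-G(d)\le\rho nd+o(n^2),$$
so $h=O(\delta n)$.

For small $\delta$, Lemma 3(b) therefore applies with $\epsilon/2$. With $y=h-d$ we also have
$$(n-k)^2-(n-\sigma)^2_+=y(n-k-y/4)\ge(\rho+\epsilon)ny.$$
Substituting in (9),
$$\|Y-Z\|_0\ge|S|-(\rho+\epsilon)nd+\epsilon nh/2 .$$
Since $Z\ne Z_0$, we have $h\ge1$. $\square$

### Proof of Proposition 2

**The Discrete Problem:** Write $p(k)=n^2\pi(k/n)+O(1)$, where $\pi(\kappa)$ is $\kappa$, $\kappa-\kappa^2/4$ or $\kappa/2$. The function $\pi(\kappa)+(1-\kappa)^2$ has its unique minimum at $\kappa^*$. Its value there is $c^*=3/4$, $2/3$ or $7/16$, and $\rho^*=c^*-\pi(\alpha)\le(1-\alpha)^2$. The cost of $Z_0$ is $(\pi(\alpha)+\rho)n^2+o(n^2)$.

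Suppose $\rho<\rho^*$. The secant slopes of $\pi$ from $\alpha$ to points of $(\alpha,1]$ are at least $1$, $(3-\alpha)/4$ and $1/2$ respectively. Each exceeds $\rho^*$. So for some $\epsilon>0$,
$$p(k)-p(r)\ge(\rho+\epsilon)n(k-r)\qquad(r\le k\le n).$$
Proposition 1(c) excludes all competitors with $r\le k\le r+\delta n$. By (a) and (b), any other competitor costs at least
$$\min\{c^*,\ \pi(\alpha)+\rho+\epsilon\delta\}\,n^2-o(n^2).$$
Hence $Z_0$ is the unique minimizer over $\mathbb C$. The existence of a competitor with prescribed rank bound and residual support, differing from $Z_0$ at a given entry, is a polynomial system over $\mathbb R$. By the Nullstellensatz, uniqueness therefore holds over every field containing $\mathbb R$.

Suppose $\rho>\rho^*$. The concave function $\pi(\kappa)+\rho(1-\kappa+\alpha)$ exceeds $c^*$ at both $\kappa=\alpha$ and $\kappa=1$. So the optimal value is $c^*n^2+o(n^2)$, which is less than the cost of $Z_0$, and every minimizer has rank $\kappa^*n+o(n)$.

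**The Zero-Noise Limit:** Now fix $n$ and $Y$. Let $\mathrm{OPT}$ be the value of (3) over $\mathbb R$, and put $\Lambda=\log(1/\lambda)$.

For subspaces $U,V\subset\mathbb F^n$ over a field $\mathbb F$, let $\mathcal T(U,V)=U\otimes\mathbb F^n+\mathbb F^n\otimes V$. For $J\subset[n]^2$ with columns $J_j$ and rows $J^i$, define
$$c(U,V,J)=\begin{cases}\dim(\mathcal T(U,V)+\mathbb F^J)&\text{for SB, and for EB with }V=0,\\[2pt] \frac12\sum_j\dim(U+\mathbb F^{J_j})+\frac12\sum_i\dim(V+\mathbb F^{J^i})&\text{for PB.}\end{cases}$$
This is monotone in each argument. If $a=\dim U$ and $b=\dim V$, then $\dim\mathcal T=n(a+b)-ab$. Hence
$$\mathcal T(U,V)\cap\mathbb F^J=0\quad\Longrightarrow\quad c(U,V,J)\ge p(a+b)+|J|. \tag{11}$$
Note that $p$ is non-decreasing on $[0,2n]$ and strictly increasing on $[0,n]$.

Shift each objective by a constant so that every determinant has the form $|I+\Sigma/\lambda|$ with $\Sigma\succeq0$, and halve the PB objective. Call the result $\tilde{\mathcal L}$. All its terms are non-negative.

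Take a minimizer $Z$ of (3), of rank $k$, and let $J=\mathrm{supp}(Y-Z)$. For EB and PB, let $U=\mathrm{col}\,Z$ and $V=0$. For SB, split $Z$ into summands of ranks $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. Let $U$ be the column space of the first and $V$ the row space of the second. Choose $\Psi_c,\Psi_r,\Gamma$ to be small fixed multiples of the projections onto $U,V$ and the indicator of $J$. The data term then stays bounded, so
$$\min\tilde{\mathcal L}\le\mathrm{OPT}\cdot\Lambda+O(1). \tag{12}$$

Now take any sequence $\lambda\to0$ with corresponding global minimizers, and fix a non-principal ultrafilter on its indices. Inequalities and limits below are along this ultrafilter. Call a real sequence $x$ *moderate* if $|x|\le\lambda^{-t}$ for all $t>0$, and *negligible* if $|x|\le\lambda^t$ for some $t>0$. Moderate sequences modulo negligible ones form an ordered field $\mathbb K\supset\mathbb R$.

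Diagonalize $\Psi_c$ and $\Psi_r$ orthogonally. Let $U,V\subset\mathbb K^n$ now be spanned by the reductions of the eigenvectors with non-negligible eigenvalues, and let $J$ index the non-negligible entries of $\Gamma$. We claim
$$c(U,V,J)\le\mathrm{OPT}. \tag{13}$$
Truncate these eigenvalues and entries at $1$, which only lowers the determinants. For a bounded sequence $\Sigma\succeq0$, the rank of its reduction is its number of non-negligible eigenvalues. Each of these contributes $(1-o(1))\Lambda$ to $\log|I+\Sigma/\lambda|$. Over an ordered field, the range of a sum of positive semi-definite matrices is the sum of their ranges. So $\tilde{\mathcal L}\ge(c(U,V,J)-o(1))\Lambda$, and (12) gives (13).

Put $v=\Sigma_y^{-1}\vec y$ and $\mathrm{vec}[\hat E]=\mathrm{diag}[\mathrm{vec}\,\Gamma]v$. By (12), $v^\top\Sigma_yv=O(\Lambda)$. Consequently:

- the component of $\hat Z$ along an eigenvector of $\Sigma_z$ with eigenvalue $t$ is $O(\sqrt{t\Lambda})$;
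- $\hat e_{ij}=O(\sqrt{\gamma_{ij}\Lambda})$;
- $Y-\hat Z-\hat E=O(\sqrt{\lambda\Lambda})$.

**Recovery:** Let $\rho<\rho^*$ and $M<\infty$. By these three bounds, $\hat Z$ and $\hat E$ are moderate. Their reductions satisfy $Y=\bar Z+\bar E$, with $\bar Z\in\mathcal T=\mathcal T(U,V)$ and $\bar E\in\mathbb K^J$.

Let $J'\subset J$ index any basis of $(\mathcal T+\mathbb K^J)/\mathcal T$ consisting of unit matrices. Then $Y=Z'+E'$ with $Z'\in\mathcal T$ and $E'\in\mathbb K^{J'}$. Since $\mathrm{rank}[Z']\le a+b$, (11) and (13) give
$$p(\mathrm{rank}[Z'])+\|E'\|_0\le p(a+b)+|J'|\le\mathrm{OPT}.$$
Uniqueness over $\mathbb K$ forces $Z'=Z_0$, $J'=S$ and $a+b=r$.

A matrix of rank $a+b$ in $\mathcal T$ has $U$ in its column space and $V$ in its row space. As $Z_0$ is generic and $r<n$, neither $U$ nor $V$ contains a coordinate vector. So no unit matrix lies in $\mathcal T$, and every element of $J$ belongs to some choice of $J'$.

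Thus $J=S$ and $\mathcal T\cap\mathbb K^J=0$, which gives $\bar Z=Z_0$. Hence $\hat Z\to Z_0$ along the ultrafilter. The sequence was arbitrary, so the objective recovers $Z_0$.

**Failure:** If $\rho>(1-\alpha)^2$, then whp $r(2n-r)+|S|>n^2$. Given $S$, the map $(Z_0,E_0)\mapsto Y$ then has positive-dimensional fibers almost everywhere. By Fubini's theorem, no function of $Y$ equals $Z_0$ with positive probability.

Suppose $\rho^*<\rho\le(1-\alpha)^2$. Randomly thin $S$ to a set $S'$ of density $\rho'$, with $\max(\rho^*,0)<\rho'<\rho$. Consider the sum map on pairs consisting of a matrix of rank at most $r$ and an element of $\mathbb C^{S'}$. By Proposition 1(a) and (c), whp its fiber through the generic point $(Z_0,E_0|_{S'})$ is a single point. The map is thus generically finite, and in characteristic zero its differential at that point is injective:
$$\mathcal T(\mathrm{col}\,Z_0,\mathrm{row}\,Z_0)\cap\mathbb R^{S'}=0. \tag{14}$$

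Assume that $\hat Z\to Z_0$. Then $\hat E\to E_0$, so $J\supset S$. Let $U_\infty,V_\infty\subset\mathbb R^n$ be spanned by the limits of the eigenvectors that define $U,V$. The bound on the components of $\hat Z$ gives $Z_0\in\mathcal T(U_\infty,V_\infty)$.

Put $U'=U_\infty\cap\mathrm{col}\,Z_0$ and $V'=V_\infty\cap\mathrm{row}\,Z_0$. With $P$ denoting orthogonal projection, Sylvester's rank inequality applied to $(I-P_{U_\infty})A\,B^\top(I-P_{V_\infty})=0$ gives $\dim U'+\dim V'\ge r$.

A minor with nonzero limit is not negligible, so passing to limits cannot increase $c$. By (13), (11) and (14),
$$\mathrm{OPT}\ge c(U_\infty,V_\infty,S)\ge c(U',V',S')\ge p(r)+|S'|=(\pi(\alpha)+\rho')n^2+o(n^2).$$
This contradicts $\mathrm{OPT}=c^*n^2+o(n^2)$. The argument does not use a bound on $M$. $\square$

## REFERENCES

[1] T.-H. Oh, Y. Matsushita, I. S. Kweon and D. Wipf. Pseudo-Bayesian robust PCA: Algorithms and analyses. arXiv:1512.02188.

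[2] D. Wipf. Non-convex rank minimization via an empirical Bayesian approach. *UAI*, 2012. arXiv:1207.2440.

[3] E. Candès, X. Li, Y. Ma and J. Wright. Robust principal component analysis? *J. ACM*, 2011.

[4] A. Ganesh, J. Wright, X. Li, E. Candès and Y. Ma. Dense error correction for low-rank matrices via principal component pursuit. *ISIT*, 2010.

[5] V. Chandrasekaran, S. Sanghavi, P. Parrilo and A. Willsky. Rank-sparsity incoherence for matrix decomposition. arXiv:0906.2220.

[6] P. Gong, L. Lai and J. Ma. Certifying optimality in nonconvex robust PCA. arXiv:2601.21333.

[7] Z.-K. Lyu, X. Liu, Q.-Y. Shu, L. Wang and W. Zhang. Robust principal component analysis via $\ell_0$ alternating minimization. arXiv:2610.41492.

[8] Y. Kabashima, F. Krzakala, M. Mézard, A. Sakata and L. Zdeborová. Phase transitions and sample complexity in Bayes-optimal matrix factorization. arXiv:1402.1298.

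[9] L. Valiant. Graph-theoretic arguments in low-level complexity. *MFCS*, 1977.

[10] J. Tanner, A. Thompson and S. Vary. Matrix rigidity and the ill-posedness of robust PCA and matrix completion. arXiv:1811.05919.

[11] A. Conca and V. Welker. Lovász–Saks–Schrijver ideals and coordinate sections of determinantal varieties. arXiv:1801.07916.

[12] A. Golovnev, O. Regev and O. Weinstein. The minrank of random graphs. arXiv:1607.04842.

[13] L. Rónyai, L. Babai and M. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *J. Amer. Math. Soc.*, 2001.

[14] A. Knutson, T. Lam and D. Speyer. Positroid varieties: Juggling and geometry. *Compositio Math.*, 2013.

[15] S. Chatterjee and M. Ledoux. An observation about submatrices. arXiv:0808.2521.

[16] S. Chatterjee and A. Dembo. Nonlinear large deviations. *Adv. Math.*, 2016.

[17] S. Aaronson and A. Ambainis. Forrelation: A problem that optimally separates quantum from classical computing. *STOC*, 2015.
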